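# No prior is pointwise optimal for all designs: Hölder smoothness above one in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Gaussian regression with an arbitrary fixed design over Besov balls $B^s_{p,q}(M)$ in dimension $d\ge2$, with $s-d/p>1$, when the prior is chosen without reference to the design. For $p>4$, and in particular for Hölder balls, we show that every prior has a design and a point at which its posterior mean squared error exceeds the minimax risk for that design by a power of the sample size. A prior tailored to the design loses at most a logarithm. For Sobolev balls a Gaussian prior works for all designs, but its realizations lack $d/2$ derivatives. We prove that this Bayesian paradox is unavoidable in its full extent. If $p<\infty$ and a fixed prior charges $B^{s'}_{p,\infty}$ for some $s'>s-d/p$, then at almost every point its posterior median loses a power, for suitable designs and a sufficiently large ball. Finally, for $p>1$, a prior with bounded support that charges the interior of the ball is not even uniformly $L^2$-consistent over designs containing a regular grid of polynomial size.

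**Keywords** Bayesian paradox · Besov spaces · Irregular design · Minimax rates · Point estimation · Posterior mean · Posterior median · Simpson's paradox

## 1 Introduction

Suppose that we observe

$$Y_i=f(x_i)+z_i,\qquad i=1,\dots,n,\tag{1}$$

where the $z_i$ are independent $N(0,1)$ variables, the design $X=(x_1,\dots,x_n)$ consists of known points of the torus $\mathbb T^d$, and $f$ lies in a Besov ball $B^s_{p,q}(M)$. A frequentist adjusts the amount of smoothing to the design. A Bayesian ordinarily specifies a prior for $f$ alone and leaves the design to the likelihood. We call such a prior *design-free*, and ask whether it can be pointwise optimal for all designs.

Without design irregularities the picture is encouraging. Li and Zhao (2002) showed that no fixed Gaussian prior on a Sobolev space attains the pointwise minimax rate. But Abramovich et al. (2007) found, in white noise, a sparse wavelet prior on the Besov space whose posterior mean and median miss that rate only by a logarithmic factor. Hoffmann et al. (2015) obtained adaptive sup-norm rates for spike-and-slab priors. Ročková and Rousseau (2021) obtained spatially adaptive rates, including in regression under conditions on the design. Polynomial losses at a point are known for particular priors (Arbel et al., 2013). The general obstruction of Cai et al. (2007), which applies to globally optimal estimators, is logarithmic. For irregular designs, locally optimal frequentist procedures are studied by Schmidt-Hieber and Zamolodtchikov (2022).

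We show that the answer changes for arbitrary designs once $d\ge2$ and $s-d/p>1$. If $p>4$, every design-free posterior loses a power of $n$ in mean squared error somewhere. No assumption is made on the prior. For the other values of $p$ we prove a loss of a power for priors that charge the class.

The closest earlier work is that of Robins and Ritov (1997) and Ritov et al. (2014) on priors that ignore sampling probabilities. In the Robins–Ritov example the frequentist wins by using known probabilities that do not enter the likelihood. In (1) there is no such side information. We borrow from these papers the use of random signs in the design. We also borrow, from the partial linear model in Ritov et al. (2014, Sect. 3), the idea of differencing within close pairs. The resulting bias is of the kind that Hahn et al. (2018) call regularization-induced confounding. To our knowledge, it has not been shown before to affect all priors in ordinary nonparametric regression.

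Section 2 defines the risks. Section 3 contains the lower bound for arbitrary priors and two positive results that delimit it. Section 4 treats the Bayesian paradox and the global risk. All proofs are in the Appendix.

## 2 The model

### 2.1 Besov balls and the minimax risk

Let $1\le p,q\le\infty$ and $s>d/p$, and write

$$\nu=s-d/p.$$

Fix a periodized orthonormal basis $\{\psi_{j\lambda}\}$ of compactly supported $C^r$ wavelets, where $r>s$ is an integer, and include the constant function in level $j=0$. If $w_j$ is the vector of coefficients of $f$ on level $j$, put

$$\|f\|_{B^s_{p,q}}=\Big\|\big(2^{j(s+d/2-d/p)}\|w_j\|_p\big)_{j\ge0}\Big\|_{\ell_q}.$$

The ball $B^s_{p,q}(M)$ consists of the continuous functions of norm at most $M$. The cases $p=q=\infty$ and $p=q=2$ give the Hölder–Zygmund and Sobolev balls (Meyer, 1992).

Our benchmark is the minimax risk for the design at hand,

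$$R(X,t)=\inf_{T}\sup_{f\in B^s_{p,q}(M)}E_f\big(T(Y)-f(t)\big)^2 .$$

An affine estimator attains it within a factor $1.25$ (Donoho, 1994). A frequentist can therefore do so at all points and for all designs.

### 2.2 Bayesian estimators

A prior $\Pi$ is a Borel probability measure on $C(\mathbb T^d)$. It *charges* a set if it gives that set positive probability. Write $\langle f,y\rangle_X=\sum_i f(x_i)y_i$, identifying a function with its vector of values when it appears as the second argument, and let $\|f\|_X^2=\langle f,f\rangle_X$. The posterior is

$$\Pi(df\mid Y)\propto\exp\big(\langle f,Y\rangle_X-\|f\|_X^2/2\big)\,\Pi(df).\tag{2}$$

We consider the posterior mean and median of $f(t)$, and the *posterior mean squared error*

$$R_\Pi(X,t)=\sup_{f_0\in B^s_{p,q}(M)}E_{f_0}\int\big(f(t)-f_0(t)\big)^2\,\Pi(df\mid Y).$$

The expectation here is the mean squared error of the posterior mean plus the expected posterior variance.

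## 3 Main results

**Theorem 1** *Let $d\ge2$, $s-d/p>1$, $4<p\le\infty$ and $M>0$. There is $\delta>0$ such that, for all sufficiently large $n$, there is a finite set $S_n\subset\mathbb T^d$ with the following property. For every prior $\Pi$ there are a design $X$ of size $n$, whose set of distinct points is $S_n$, and a point $t$ such that*

$$R_\Pi(X,t)\ge n^{\delta}R(X,t).$$

The prior may thus depend on $n$, on the class, and even on the locations at which observations will be taken. Only their multiplicities are withheld. Hierarchical, sparse and heavy-tailed priors are all covered, as are priors that give probability zero to the class. Taking $p=q=\infty$ gives the result in the title.

**Corollary 1** *For a Hölder ball of order $s>1$ in dimension $d\ge2$, no sequence of priors $\Pi_n$ satisfies $\sup_{X,t}R_{\Pi_n}(X,t)/R(X,t)=n^{o(1)}$.*

The mechanism is Simpson's paradox. Place many close pairs of sites along a line, with one site of each pair just above the line and one just below. Give each pair a sign $\xi$, and consider a function $g$ with the following values, in suitable units.

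| | upper site | lower site |
|---|---|---|
| $\xi=+1$ | $3k$ observations, $g=-1$ | $k$ observations, $g=-3$ |
| $\xi=-1$ | $k$ observations, $g=3$ | $3k$ observations, $g=1$ |

Within every pair the upper value exceeds the lower by 2. Hence $g$ has a transversal slope, which differencing detects and which determines $g$ at a point $t$ off the line. After pooling over both signs, however, the upper and lower means are both zero.

The Besov ball contains such a $g$ for every sign pattern. A prior cannot anticipate a random pattern unless it is very diffuse at the sites. So either the posterior is too spread out at the sites, or it does not react to $g$ and is wrong at $t$.

The next two propositions delimit Theorem 1. The first shows that the power of $n$ is the price of ignoring the design.

**Proposition 1** *Let $d\ge1$, $s>d/p$ and $n\ge2$. For each design $X$ there is a prior $\Pi_X$ on $B^s_{p,q}(M)$ with $R_{\Pi_X}(X,t)\le C(\log n)\,R(X,t)$ for all $t$. The constant $C$ does not depend on $n$ or $X$.*

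The second shows that some restriction on $p$ is needed. It is a form of the classical minimax property of regularization (Li, 1982; Donoho, 1994).

**Proposition 2** *Let $p=q=2$ and $s>d/2$, and let the coefficients on level $j$ be independent $N(0,2^{-2js})$ under $\Pi$. Then $R_\Pi(X,t)\le C\,R(X,t)$ for all $n$, $X$ and $t$. Moreover, $\Pi(B^{s-d/2}_{2,\infty})=1$.*

## 4 Bayesian paradox

The prior of Proposition 2 gives probability zero to the Sobolev space for which it is optimal. This is the Bayesian paradox (Wahba, 1983; Zhao, 2000). The construction of Abramovich et al. (2007) indicates that in white noise it can be removed at a logarithmic cost. For arbitrary designs the cost is polynomial, and it is incurred by the point estimators themselves.

**Theorem 2** *Let $d\ge2$ and $s-d/p>1$, and let $\Pi$ be a prior that does not depend on $n$. Suppose that either*

*(a) $p>1$ and $\Pi$ charges $B^s_{p,q}$, or*

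*(b) $p<\infty$ and $\Pi$ charges $B^{s'}_{p,\infty}$ for some $s'>s-d/p$.*

*There is $\delta>0$ such that the following holds for every $t$ in case (a), and for Lebesgue-almost every $t$ in case (b). For some $M$ and all large $n$ there are a design $X_n$ and functions $f_n^+,f_n^-\in B^s_{p,q}(M)$ such that:*

1. *$(f_n^+(t)-f_n^-(t))^2\ge n^\delta R(X_n,t)$;*
2. *the total variation distance between $\Pi(\cdot\mid f_n^+(X_n)+z)$ and $\Pi(\cdot\mid f_n^-(X_n)+z)$ tends to zero in probability;*
3. *any posterior median of $f(t)$ has mean squared error at least $n^\delta R(X_n,t)$ at one of $f_n^\pm$. The same holds for the posterior mean if $\int f(t)^2\,\Pi(df)<\infty$.*

By statements 1 and 2, the whole posterior is insensitive to a change in $f$ that the data reveal clearly. In case (a) this is so even for a prior built for the single point $t$.

Case (b) and Proposition 2 together determine the exact size of the paradox for Sobolev classes.

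**Corollary 2** *Let $p=q=2$, $d\ge2$ and $s>1+d/2$. Suppose that the posterior median of a fixed prior is minimax within a factor $n^{o(1)}$, uniformly over designs, for each radius $M$ and each $t$ in a set of positive measure. Then the prior gives probability zero to $B^{s'}_{2,\infty}$ for every $s'>s-d/2$. There is such a prior concentrated on $B^{s-d/2}_{2,\infty}$.*

If the prior is confined to a ball, the failure extends to the global risk and becomes inconsistency.

**Theorem 3** *Let $d\ge2$, $s-d/p>1$ and $p>1$. Let $\Pi$ be concentrated on a bounded subset of $B^s_{p,q}$ and charge $\{\|f\|_{B^s_{p,q}}<M\}$. There are $c_0,\delta>0$, functions $f_n\in B^s_{p,q}(M)$, and designs $X_n$ containing a regular grid of at least $n^\delta$ points, such that*

$$E_{f_n}\Pi\big(\|f-f_n\|_{L^2}\le c_0\mid Y\big)\to0 .$$

*With probability tending to one, the posterior mean also has $L^2$ error greater than $c_0$.*

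The grid alone would allow $f$ to be estimated at a polynomial rate. It is the additional, correctly modelled observations that mislead the posterior.

These results have limits. The designs are worst cases and are very irregular, and we have not optimized $\delta$. Theorem 1 concerns the posterior mean squared error, not the posterior mean alone. We do not know whether it extends to $p\le4$ with $p\ne2$. The lower bounds say nothing about $d=1$ or $s-d/p\le1$.

## Appendix: Proofs

Except in A.6, we assume $d\ge2$ and $\nu>1$. Fix $0<\gamma<\min(1,\nu-1)$, so that $B^s_{p,q}$ embeds in $C^{1+\gamma}$. The letter $C$ denotes constants that do not depend on $n$ or on the signs introduced below. Throughout, $n$ is large.

### A.1 The designs

Let $a,\tau\in(0,1/4]$ be constants, to be specified in each proof. For a small dyadic number $b$ put

$$m=\lceil b^{-a}\rceil,\quad N=2^rm,\quad \eta=b^\nu m^{-1/p},\quad h=m^{-\tau},\quad K=h^{-2},\quad k=\Big\lceil\frac K{m\eta^2}\Big\rceil .$$

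Given $n$, take the smallest dyadic $b$ with $m^3b^{-2\nu}\le n$. Then $h$ is of the order of a negative power of $n$, and

$$K\le mk\eta^2\le2K,\qquad kN=o(n),\qquad \eta\le b/4,\qquad Nb=o(h^2).\tag{3}$$

Fix $t$, let $e_1,e_2$ be the first two coordinate vectors, and put $y_c=t-he_2+cbe_1$ for real $c$. We use two kinds of points:

- the *sites* $x_{c,\sigma}=y_c+\sigma\eta e_2$, for integers $0\le c<N$ and $\sigma=\pm1$;
- the *anchors* $y_{c+1/2}$, for integers $0\le c<N+r$.

Define the Thue–Morse signs $\theta_0,\dots,\theta_{2^r-1}$ by $\sum_u\theta_uv^u=\prod_{i<r}(1-v^{2^i})$. This polynomial has a zero of order $r$ at $v=1$, so $\sum_u\theta_uP(u)=0$ for every polynomial $P$ of degree less than $r$. For $\epsilon=(\epsilon_0,\dots,\epsilon_{m-1})\in\{\pm1\}^m$ set

$$\xi_c=\epsilon_l\theta_u\quad\text{when } c=2^rl+u,\quad 0\le u<2^r.$$

The design $X_\epsilon$ has $k(2+\sigma\xi_c)$ observations at $x_{c,\sigma}$. The other $n-4kN$ observations are spread as evenly as possible over the anchors, in a way that does not depend on $\epsilon$. Each anchor receives at least $b^{-2\nu}$ of them.

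Define $F(f)\in\mathbb R^m$, which does not depend on $\epsilon$, by

$$F_l(f)=\Big(\frac k{2^{r+1}}\Big)^{1/2}\sum_{u<2^r}\sum_{\sigma=\pm1}\theta_u\,f(x_{2^rl+u,\sigma}).$$

**Lemma 1** *Let $Lf(x)=\sum_i\alpha_if(x+\beta_ibe_1)$ be a fixed finite combination that annihilates polynomials of degree less than $r$. For any $x$ and any $s\in(d/p,r)$,*

$$\big\|\big(Lf(x+2^rlbe_1)\big)_{l<m}\big\|_p\le Cb^{s-d/p}\|f\|_{B^s_{p,\infty}} .$$

*Proof.* By Taylor's formula, $|L\psi_{j\lambda}|\le C2^{jd/2}\min(1,(2^jb)^r)$. Consider the matrix with entries $L\psi_{j\lambda}(x+2^rlbe_1)$, with rows $l$ and columns $\lambda$. It has at most $C$ nonzero entries per row and at most $C\max(1,(2^jb)^{-1})$ per column. Its norm on $\ell_p$ is therefore at most $C2^{jd/2}\min(1,(2^jb)^{r-1/p})$. Multiply by $\|w_j\|_p\le2^{-j(s-d/p+d/2)}\|f\|_{B^s_{p,\infty}}$ and sum over $j$, using $0<s-d/p<r-1/p$. ∎

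By Lemma 1 and (3), $\|F(f)\|_p\le C(K/m)^{1/2}m^{1/p}\|f\|_{B^s_{p,q}}$. Hence

$$\|F(f)\|_2^2\le CKm^{1-2\varrho}\|f\|^2_{B^s_{p,q}},\qquad \varrho=\min(1/2,\,1-1/p).\tag{4}$$

**Lemma 2** *For all $\epsilon$, $R(X_\epsilon,t)\le Ch^{2+2\gamma}$ and $R(X_\epsilon,x_{c,\sigma})\le Cb^{2\nu}$.*

*Proof.* Let $\bar Y_{c,\sigma}$ be the mean of the observations at $x_{c,\sigma}$. Estimate $f(t)$ by

$$\frac1N\sum_c\Big(\frac{\bar Y_{c,+}+\bar Y_{c,-}}2+h\,\frac{\bar Y_{c,+}-\bar Y_{c,-}}{2\eta}\Big).$$

Its expectation is $f(y_0)+O(Nb)+h(\partial_2f(t)+O(h^\gamma))=f(t)+O(h^{1+\gamma})$. Its variance is at most $Ch^2/(Nk\eta^2)\le Ch^4$.

For the second bound, fit a polynomial of degree $r-1$ to the means at the anchors $y_{c+1/2},\dots,y_{c+r-1/2}$, and evaluate it at $y_c$. The variance is at most $Cb^{2\nu}$. The bias for $f(y_c)$ is at most $Cb^\nu$ by Lemma 1. Finally, $|f(x_{c,\sigma})-f(y_c)|\le C\eta\le Cb^\nu$. ∎

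We now define the perturbation. Let $G_0$ be a smooth 1-periodic function with $G_0(v)=v$ for $|v|\le1/4$, and let $G(x)=G_0((x-y_0)\cdot e_2)$. Let $\phi$ be smooth, equal to 1 on $\{|x|\le1/4\}$ and to 0 on $\{|x|\ge1/2\}$. For a small constant $\kappa>0$ put

$$\Phi_\epsilon(x)=\eta\sum_{c<N}\xi_c\,\phi\big((x-y_c)/b\big),\qquad g=g_\epsilon=\kappa(G-2\Phi_\epsilon).$$

The bumps have disjoint supports. Interpolating between their $L^p$ and $W^r_p$ norms gives $\|\Phi_\epsilon\|_{B^s_{p,q}}\le C\eta N^{1/p}b^{-\nu}\le C$. Thus $\|g\|_{B^s_{p,q}}\le C\kappa$. Also,

$$g(t)=\kappa h,\qquad g(x_{c,\sigma})=\kappa\eta(\sigma-2\xi_c),\qquad g=0\text{ at the anchors}.$$

The design was chosen for the identity

$$(2+\sigma\xi)(\sigma-2\xi)=-3\xi,\qquad \sigma,\xi\in\{\pm1\}.$$

It shows that, for $X=X_\epsilon$ and any function $f$,

$$\langle f,g\rangle_X=-3\kappa k\eta\sum_c\xi_c\big(f(x_{c,+})+f(x_{c,-})\big).$$

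In particular $\|g\|_X^2=12\kappa^2kN\eta^2$. For $\kappa$ small enough, (3) therefore gives

$$\|g\|_X^2\le K,\qquad |\langle f,g\rangle_X|\le C(K/m)^{1/2}\,|\epsilon\cdot F(f)|.\tag{5}$$

From now on $\epsilon$ is uniformly distributed on $\{\pm1\}^m$ and independent of the noise.

### A.2 Two comparison lemmas

**Lemma 3** *Let $\omega$ be independent of a standard normal vector $z$. Let $0\le W\le1$ and $\|\mu(\omega)-\mu'(\omega)\|_2^2\le D$. Then*

$$E\,W(\omega,\mu'(\omega)+z)\le\big\{e^D\,E\,W(\omega,\mu(\omega)+z)\big\}^{1/2}.$$

*Proof.* Apply the Cauchy–Schwarz inequality. The likelihood ratio has second moment at most $e^D$, and $W^2\le W$. ∎

**Lemma 4** *Let $A=\{f:|\langle f,g\rangle_X|\le\beta\}$ with $\beta\le1/4$. Suppose that two of the posteriors $\Pi(\cdot\mid y-g(X))$, $\Pi(\cdot\mid y)$, $\Pi(\cdot\mid y+g(X))$ each give $A$ probability at least $1-u$, where $u\le1/4$. Then their density ratio on $A$ is $1+O(\beta+u)$, and their total variation distance is $O(\beta+u)$.*

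*Proof.* By (2), the ratio is a constant times $\exp(i\langle f,g\rangle_X)$ with $|i|\le2$. The exponential is $1+O(\beta)$ on $A$. Integrating over $A$ shows that the constant is $1+O(\beta+u)$. ∎

### A.3 Proof of Theorem 1

Take any $t$, $a=1/4$ and $\tau=(1/2-2/p)/6$, so that $m^{2/p-1/2}=h^6$. Let $S_n$ consist of the sites and anchors. Choose $\kappa$ so that $g\in B^s_{p,q}(M)$. Suppose that

$$R_\Pi(X_\epsilon,x)\le h^{-\gamma}R(X_\epsilon,x)\qquad\text{for all }\epsilon\text{ and }x.\tag{6}$$

We derive a contradiction for large $n$. All estimates are uniform in $\Pi$, and $h^{-\gamma}$ exceeds a power of $n$, so this proves the theorem.

Let $\Pi_\pm$ be the posteriors for the design $X_\epsilon$ and the data $\pm g(X_\epsilon)+z$.

*Step 1: the posteriors are small at the sites.* Put $H=h^{-3}m^{2/p}$ and

$$\mathcal G=\Big\{f:\ k\sum_{c,\sigma}f(x_{c,\sigma})^2\le H\Big\}.$$

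This set does not depend on $\epsilon$. By (5), (6) and Lemma 2,

$$E\int k\sum_{c,\sigma}f(x_{c,\sigma})^2\,\Pi_\pm(df)\le Ch^{-\gamma}kNb^{2\nu}+2K\le Ch^{-2-\gamma}m^{2/p}.$$

Hence $E\,\Pi_\pm(\mathcal G^c)\le Ch^{1-\gamma}\to0$. In particular $\Pi(\mathcal G)>0$.

*Step 2: they are nearly orthogonal to $g$.* Since $g$ vanishes at the anchors, the data there are pure noise. They are the same for both signs and independent of $\epsilon$. Condition on these data, and let $\Pi^0$ be the posterior given them, further conditioned on $\mathcal G$. Then $\Pi^0$ does not depend on $\epsilon$. The measure $\Pi_\pm(\cdot\mid\mathcal G)$ is the posterior obtained from the prior $\Pi^0$ and the data at the sites.

Let $\mathcal B_\epsilon=\{f:|\epsilon\cdot F(f)|>5H\}$. On $\mathcal G$ we have $\|F(f)\|_2^2\le H$, by the Cauchy–Schwarz inequality. Hoeffding's inequality therefore gives

$$E_\epsilon\Pi^0(\mathcal B_\epsilon)\le2e^{-25H/2}.$$

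Suppose for a moment that the data at the sites are generated from a draw $f\sim\Pi^0$. The expected posterior probability of $\mathcal B_\epsilon$ then equals its prior probability, so it obeys the same bound. For $f\in\mathcal G$, the mean vectors of these data under $f$ and under $\pm g$ are at squared distance at most $6H+2K\le8H$. By Lemma 3,

$$E\,\Pi_\pm(\mathcal B_\epsilon\mid\mathcal G)\le\big(2e^{8H-25H/2}\big)^{1/2}\to0 .$$

With Step 1, this gives $E\,\Pi_\pm(\mathcal B_\epsilon)\to0$. Outside $\mathcal B_\epsilon$, (5) yields

$$|\langle f,g\rangle_X|\le C(K/m)^{1/2}H=Ch^{-4}m^{2/p-1/2}=Ch^2 .$$

By Lemma 4, the total variation distance between $\Pi_+$ and $\Pi_-$ tends to zero in probability.

*Step 3: the contradiction.* Apply (6) at $t$, where $\pm g(t)=\pm\kappa h$. Lemma 2 and Markov's inequality give

$$E\,\Pi_+(f(t)\le0)+E\,\Pi_-(f(t)\ge0)\le Ch^{-\gamma}h^{2+2\gamma}h^{-2}\to0 .$$

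So the same total variation distance tends to one. ∎

### A.4 Proof of Theorem 2

*Step 1: a set of regular functions.* We find a radius $M$, a number $\varrho\in(0,1/2]$ and a set $\mathcal F$ with $\Pi(\mathcal F)>0$, none depending on $n$, with two properties:

- each $f\in\mathcal F$ agrees at $t$, the sites and the anchors with some $\tilde f\in B^s_{p,q}(M/2)$;
- each $f\in\mathcal F$ satisfies

$$\|F(f)\|_2^2\le CKm^{1-2\varrho}.\tag{7}$$

In both cases we use $\tau=\varrho/12$.

In case (a), take $a=1/4$ and $\mathcal F=B^s_{p,q}(M/2)$ with $M$ large, and apply (4).

In case (b), take $\varrho=1/2$, and choose $a$ with $4a<s'-\nu$ and $s+a<r$. Let $S$ consist of the origin and the offsets from $t$ of all sites and anchors, for all small dyadic $b$. The cluster belonging to $b$ has at most $Cb^{-a}$ points, has diameter at most $b^{1/2}$, and lies within $2b^{a\tau}$ of the origin.

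We cover $S$ by balls of radius $2^{-j}$. One ball covers all but $O(j+1)$ clusters. Each remaining cluster needs one ball if $b^{1/2}\le2^{-j}$, and at most $Cb^{-a}\le C2^{2aj}$ balls otherwise. So $C2^{3aj}$ balls suffice.

For continuous $f\in B^{s'}_{p,\infty}$, let $f^t$ be its wavelet series restricted to the wavelets whose supports meet $t+S$. If $t$ is uniform on $\mathbb T^d$, a given wavelet of level $j$ is retained with probability at most $C2^{(3a-d)j}$. Therefore

$$\int\|f^t\|^p_{B^{s+a}_{p,p}}\,dt\le C\|f\|^p_{B^{s'}_{p,\infty}}\sum_j2^{j\{p(\nu+a-s')+3a\}}<\infty .$$

By Fubini's theorem, for almost every $t$ there is $M'$ such that

$$\mathcal F=\{f:\|f^t\|_{B^{s+a}_{p,p}}\le M'\}$$

has positive prior probability. Wavelet expansions of continuous functions converge uniformly, so $f^t=f$ on $t+S$. We take $\tilde f=f^t$, which lies in $B^s_{p,q}(M/2)$ for large $M$. Lemma 1, with $s+a$ in place of $s$, gives $|F_l(f)|\le Ck^{1/2}b^{\nu+a}\le Ck^{1/2}\eta$. This implies (7).

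*Step 2: a posterior draw is nearly orthogonal to $g$.* Choose $\kappa$ so that $g\in B^s_{p,q}(M/2)$. Draw $f\sim\Pi$ independently of $\epsilon$, put $Y=f(X_\epsilon)+z$, and draw $f'$ from the posterior. The triples $(\epsilon,f,Y)$ and $(\epsilon,f',Y)$ have the same law.

In the definition of $F$, replace each value of $f$ by the mean of the first $k$ observations at that site. This gives a statistic $Z=F(f)+\zeta$, where $\zeta\sim N(0,I_m)$ is independent of $(\epsilon,f)$. We apply the standard tail bounds to $\|\zeta\|_2^2$ and $\zeta\cdot F(f)$, and Hoeffding's inequality to $\epsilon\cdot F(f)$. Since $K\le m$, with probability at least $1-Ce^{-4K}$,

$$\Big|\|Z\|_2^2-m-\|F(f)\|_2^2\Big|\le\tfrac12\|F(f)\|_2^2+C\sqrt{mK},\qquad|\epsilon\cdot F(f)|\le\sqrt{8K}\,\|F(f)\|_2 .$$

The same inequalities hold for $f'$ with the same probability. If they hold for both and $f\in\mathcal F$, then by (7)

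$$\|F(f')\|_2^2\le3\|F(f)\|_2^2+C\sqrt{mK}\le CKm^{1-\varrho}.$$

In that case (5) gives

$$|\langle f',g\rangle_X|\le CK^{3/2}m^{-\varrho/2}=Ch^3=:\beta .$$

With $A$ as in Lemma 4, we have shown that

$$P(f\in\mathcal F,\ f'\notin A)\le Ce^{-4K}.\tag{8}$$

*Step 3: shifting the data.* Let $\Pi_0$ and $\Pi_\pm$ be the posteriors given $Y$ and $Y\pm g(X_\epsilon)$. Put $V(f')=1+|f'(t)|$ if $\int f(t)^2\,d\Pi<\infty$, and $V=1$ otherwise. Let

$$W(\epsilon,y)=\min\Big\{1,\int_{A^c}V(f')\,\Pi(df'\mid y)\Big\}.$$

By (8) and the Cauchy–Schwarz inequality, $E[W(\epsilon,Y)\mid f\in\mathcal F]\le Ce^{-2K}$. By (5) and Lemma 3,

$$E[W(\epsilon,Y\pm g(X_\epsilon))\mid f\in\mathcal F]\le Ce^{-K/2}.$$

In the rest of the proof, "with high probability" means with probability tending to one given $f\in\mathcal F$. With high probability, $W\le\beta$ at all three data vectors. By Lemma 4 the three posteriors then have density ratios $1+O(h^3)$ on $A$, and are within $O(h^3)$ of one another in total variation.

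Put $f^\pm=\tilde f\pm g\in B^s_{p,q}(M)$. Then $Y\pm g(X_\epsilon)=f^\pm(X_\epsilon)+z$ and $f^\pm(t)=f(t)\pm\kappa h$.

*Step 4: the posterior median.* Given $(\epsilon,Y)$, the function $f$ has law $\Pi_0$. The randomized probability integral transform of $f(t)$ is therefore uniform. It follows that

$$\Pi_0\{f':f'(t)\le f(t)\}\quad\text{and}\quad\Pi_0\{f':f'(t)\ge f(t)\}$$

are both at most $1/2+h$ with probability at most $2h$. So with high probability one of them exceeds $1/2+h$.

If the first does, then $\Pi_+\{f'(t)\le f(t)\}>1/2$. Every median under $\Pi_+$ is then at most $f(t)$, and misses $f^+(t)$ by at least $\kappa h$. If the second does, the same argument applies to $\Pi_-$ and $f^-$.

*Step 5: the posterior mean.* Assume that $\int f(t)^2\,d\Pi<\infty$. Given $f\in\mathcal F$, the variable $\int|f'(t)|\,\Pi_0(df')$ has bounded expectation, so it is at most $1/h$ with high probability. Splitting the integrals over $A$ and $A^c$ and using Step 3, we see that the means under $\Pi_+$ and $\Pi_-$ differ by $O(h^2)$. Their targets differ by $2\kappa h$, so one of them errs by at least $\kappa h/2$.

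*Step 6: conclusion.* For each $n$, fix $\epsilon$ and $f\in\mathcal F$ for which the events of Steps 3–5 have probability $1-o(1)$ over the noise. This gives statement 2. It also shows that each estimator has mean squared error at least $(1/2-o(1))\kappa^2h^2/4$ at one of $f^\pm$. Since $R(X_\epsilon,t)\le Ch^{2+2\gamma}$, statements 1 and 3 follow. ∎

Corollary 2 follows from case (b) and Proposition 2, because a Gaussian posterior has equal mean and median.

### A.5 Proof of Theorem 3

Take any $t$, $a=1/4$ and $\tau=\min(\varrho,1/4)$, with $\varrho$ as in (4). Choose $M_0<M$ such that $\mathcal F=B^s_{p,q}(M_0)$ has positive prior probability.

We modify the design. Put $k$ observations at $x_{c,\xi_c}$ for each $c$, one at each point of a regular grid of $\lceil h^{-1/d}\rceil^d$ points, and the rest at the anchors. Let $g=\kappa(G-\Phi_\epsilon)$, with $\kappa$ so small that $g\in B^s_{p,q}(M-M_0)$. This function vanishes at the observed sites and at the anchors. Hence $\|g\|_X^2\le C/h=C\sqrt K$. Also $\partial_2g(t)=\kappa$.

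Let $\bar Y_c$ be the mean of the $k$ observations at $x_{c,\xi_c}$. Under a function $f$, the statistic $U=(N\eta)^{-1}\sum_c\xi_c\bar Y_c$ equals

$$\frac1N\sum_c\frac{f(x_{c,+})-f(x_{c,-})}{2\eta}+\frac{(2^{r+1}/k)^{1/2}}{2N\eta}\,\epsilon\cdot F(f)+\zeta,$$

where $\zeta$ is centred normal with variance at most $1/K$.

The following estimates are uniform over bounded subsets of $B^s_{p,q}$. The first term is $\partial_2f(t)+O(h^\gamma)$. By (3) and (4), the second is sub-Gaussian in $\epsilon$ with variance factor at most $Cm^{-2\varrho}\le C/K$. Therefore

$$P\big(|U-\partial_2f(t)|>\kappa/4\big)\le Ce^{-K/C}.$$

Draw $f\sim\Pi$ and a posterior draw $f'$ as in A.4. The last bound holds for both, so

$$P\big(|\partial_2f'(t)-\partial_2f(t)|>\kappa/2\mid f\in\mathcal F\big)\le Ce^{-K/C}.$$

By Lemma 3 with $D=C\sqrt K$, this probability still tends to zero when $f'$ is drawn from the posterior given $Y+g(X)$. We can thus fix $\epsilon$ and $f\in\mathcal F$ such that $f_n=f+g\in B^s_{p,q}(M)$ satisfies

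$$E_{f_n}\Pi\big\{f':\partial_2f'(t)\le\partial_2f_n(t)-\kappa/2\mid Y\big\}\to1 .$$

Derivatives are bounded on the support of $\Pi$. So, with probability tending to one, the posterior mean $\hat f$ satisfies $\partial_2\hat f(t)\le\partial_2f_n(t)-\kappa/4$.

The differences $f'-f_n$ and $\hat f-f_n$ lie in a fixed bounded subset of $C^{1+\gamma}$, which is relatively compact in $C^1$. On that set, a derivative of magnitude at least $\kappa/4$ at some point forces the $L^2$ norm to exceed a constant $c_0>0$. ∎

### A.6 Proofs of the propositions

*Proof of Proposition 1.* Comparing two constant functions shows that $R(X,t)\ge1/(Cn)$. Choose a grid $\mathcal N$ of polynomial size such that each function in the ball changes by at most $n^{-1/2}$ between any point $t$ and its nearest grid point $t'$. Then $R(X,t')\le CR(X,t)$, so it suffices to control

$$\ell(f,f')=\max_{t\in\mathcal N}\frac{(f(t)-f'(t))^2}{R(X,t)} .$$

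Let $T(t)$ be the affine estimators of Donoho (1994), whose maximal mean squared errors are at most $1.25R(X,t)$. Their errors are Gaussian, so $E_f\,\ell(T,f)\le C\log n$ for every $f$ in the ball.

Let $\Theta$ be a finite $n^{-2}$-net of the ball in the supremum norm. For a prior $\pi$ on $\Theta$ and $f\in\Theta$, set

$$Q(\pi,f)=E_f\int\ell(f,f')\,\pi(df'\mid Y).$$

When $f\sim\pi$, the pairs $(f,Y)$ and $(f',Y)$ have the same law. Since $\ell(f,f')\le2\ell(T,f)+2\ell(T,f')$, we get $\sum_f\pi(f)Q(\pi,f)\le C\log n$ for every $\pi$. The function $Q$ is continuous in $\pi$. The minimax inequality of Fan (1972) states that in this situation some $\pi$ satisfies the same bound for $Q(\pi,f)$ at every $f\in\Theta$.

The bound extends from $\Theta$ to the ball. Indeed, $\ell\le Cn$ on the ball, and moving to the nearest element of $\Theta$ changes the law of $Y$ by at most $n^{-3/2}$ in total variation. ∎

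*Proof of Proposition 2.* The Cameron–Martin inner product of $\Pi$ is the inner product $\langle\cdot,\cdot\rangle_s$ of $B^s_{2,2}$. Define $u$ by

$$\langle u,f\rangle_s+\langle u,f\rangle_X=f(t)\quad\text{for all }f\in B^s_{2,2}.$$

The posterior of $f(t)$ is normal with mean $\langle u,Y\rangle_X$ and variance $v=u(t)=\|u\|_s^2+\|u\|_X^2$. The error of the mean is $\langle u,z\rangle_X-\langle u,f_0\rangle_s$. Hence $R_\Pi(X,t)\le(M^2+2)v$.

The two functions $\pm\min(M,1)\,u/\sqrt v$ belong to the ball and have $\|\cdot\|_X\le1$. The two-point bound gives $R(X,t)\ge v/C$.

Finally, by the law of large numbers, $2^{j(2s-d)}\|w_j\|_2^2$ is almost surely bounded in $j$. This says that $f\in B^{s-d/2}_{2,\infty}$. ∎
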